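# Hardness of Optimal Penalization Weights from a Single Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When constraints are enforced by a penalty term, a Gibbs sampler returns feasible points with a prescribed probability only if the penalization weight is large enough. Alessandroni *et al.* proved that the smallest sufficient weight is NP-hard to find within constant additive error and #P-hard to find within exponentially small additive error. Their proof combines an ancilla gadget with two separate graph reductions. Here we derive both statements from one family of instances and one short estimate. On these instances the exponential of the optimal weight is, up to a known factor and a small error, the number of exact covers of a set system. A precise value of the weight reveals this number, and a coarse value reveals whether it vanishes. We recover the original error bounds, and #P-hardness now holds for every fixed target probability.

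---

Quadratic unconstrained binary optimization (QUBO) is the input format of many classical and quantum solvers. Linear constraints are usually brought into this format by adding their squared violation to the objective, multiplied by a weight $M$. A small weight lets infeasible points through, while a large one drowns the objective. One therefore looks for the smallest weight that suffices.

This task is hard in several settings. Finding the optimal weight for an exact QUBO solver is NP-hard [1], and related hardness results hold for Big-$M$ constants in bilevel optimization [2]. For Gibbs samplers, which model approximate solvers, the question was settled in Ref. [3]. The proof given there uses five lemmas. They establish monotonicity in $M$, analyze a two-parameter gadget that confines an infeasible sector to essentially one state, and apply it to two different graph Hamiltonians. The first Hamiltonian counts independent sets and gives #P-hardness. The second encodes the independence number and gives NP-hardness.

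In this work, we replace the gadget and both Hamiltonians by the parameter-free instance
$$\text{minimize }\ \|B\mathbf x-z\mathbf 1\|^2\quad\text{subject to }\ z=0,$$
where $B$ is the incidence matrix of a set system. The objective has exactly one zero with $z=0$, and its zeros with $z=1$ are the exact covers. Both hardness results follow from this observation.

The ingredients have earlier sources. From Ref. [3] we take the idea of constraining one bit, so that the optimal weight measures a ratio of partition functions, and the rescaling of energies. The energy $\|B\mathbf x-\mathbf 1\|^2$ is the standard exact-cover Hamiltonian [4, Sec. 4.1]. That a multiplicative estimate of a count decides whether it is zero is a familiar source of hardness in probabilistic inference [5, 6]. Our contribution is to combine them in a homogeneous instance that needs neither a confining term nor a second reduction.

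## Results

We first recall the problem and state the theorem. The second subsection contains the complete proof.

### A. The Big-$M$ problem for Gibbs samplers

Given $Q\in\mathbb Q^{d\times d}$, an integer matrix $A$ and an integer vector $\mathbf b$, consider
$$\operatorname*{minimize}_{\mathbf y\in\{0,1\}^d}\ E^{(o)}(\mathbf y)=\mathbf y^{\top}Q\mathbf y\quad\text{subject to}\quad A\mathbf y=\mathbf b .\tag{P}$$
Its feasible set $\mathcal F$ is assumed to be neither empty nor all of $\{0,1\}^d$. For $M\in\mathbb R$, the penalized energy is
$$E(\mathbf y)=E^{(o)}(\mathbf y)+M\|A\mathbf y-\mathbf b\|^2 .$$
A Gibbs sampler at inverse temperature $\beta>0$ draws from the distribution $p_{\beta,M}(\mathbf y)\propto e^{-\beta E(\mathbf y)}$.

**Definition 1** (Ref. [3]). Let $\eta\in(0,1)$. The weight $M$ gives an *$\eta$-reformulation with energy threshold $E_f$* if $p_{\beta,M}(\{\mathbf y\in\mathcal F: E(\mathbf y)\le E_f\})\ge\eta$. The *optimal weight* $M^*_\eta$ is the infimum of all such $M\in\mathbb R$.

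As in Ref. [3], we prove hardness already for $E_f=\infty$, where the condition reads $p_{\beta,M}(\mathcal F)\ge\eta$. There are two computational problems, both with rational input.

- **FindM.** On input $(Q,A,\mathbf b,\beta,\eta,\delta)$, return a rational $\tilde M$ with $|\tilde M-M^*_\eta|\le\delta$.
- **FindM-Dec.** On input $(Q,A,\mathbf b,\beta,\eta,t)$, decide whether $M^*_\eta\le t$.

Hardness refers to polynomial-time Turing reductions.

**Theorem 2.** *Fix any rational $\eta\in(0,1)$.*

*(a) FindM is #P-hard with additive error $\delta_n=2^{-n-3}/(n+3)$, where $n+1$ is the number of variables.*

*(b) FindM-Dec is #P-hard.*

*(c) FindM is NP-hard with additive error $3/8$, and also with any other constant additive error.*

This contains Theorem 2 of Ref. [3] and its formal versions, Theorems 8 and 11 there. The original proof of (a) and (b) lets $\eta$ vary with the query.

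### B. A reduction from exact cover

Let $B\in\{0,1\}^{m\times n}$, with $n\ge1$, have no zero column. Its columns describe nonempty subsets of $\{1,\dots,m\}$, and
$$N=|\{\mathbf x\in\{0,1\}^n: B\mathbf x=\mathbf 1\}|$$
is the number of exact covers. We use two classical facts.

- Deciding whether $N\ge1$ is NP-complete, even if every column has three ones. This is exact cover by 3-sets [7, 8].
- Computing $N$ is #P-hard, even if every column has two ones. For the vertex–edge incidence matrix of a bipartite graph, $N$ is the number of perfect matchings, whose computation is #P-complete [9].

**Definition 3** (Exact-cover instance). The instance $I_B$ has variables $(\mathbf x,z)\in\{0,1\}^n\times\{0,1\}$, objective $\|B\mathbf x-z\mathbf 1\|^2$, and the single constraint $z=0$.

This is of the form (P), with $Q=(B,-\mathbf 1)^{\top}(B,-\mathbf 1)$, $A=(0,\dots,0,1)$ and $\mathbf b=0$. Exactly half of the points are feasible. We read off $N$ through the increasing function
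$$Y(M)=\frac{1-\eta}{\eta}\,e^{\beta M}.$$

**Lemma 4** (The optimal weight counts exact covers). *For every $\beta>0$, the instance $I_B$ satisfies*
$$|Y(M^*_\eta)-N|\le\varepsilon:=4^ne^{-\beta}.$$

*Proof.* Let $Z_z=\sum_{\mathbf x}e^{-\beta\|B\mathbf x-z\mathbf 1\|^2}$. Then $p_{\beta,M}(\mathcal F)=Z_0/(Z_0+e^{-\beta M}Z_1)$, which is at least $\eta$ exactly when $Y(M)\ge Z_1/Z_0$. Hence $Y(M^*_\eta)=Z_1/Z_0$.

The only solution of $B\mathbf x=\mathbf 0$ is $\mathbf x=\mathbf 0$, and every nonzero objective value is at least $1$. Thus $Z_0=1+\rho_0$ and $Z_1=N+\rho_1$, with $0\le\rho_z\le2^ne^{-\beta}$. It follows that
$$\frac{Z_1}{Z_0}-N=\frac{\rho_1-N\rho_0}{1+\rho_0},$$
and both $\rho_1$ and $N\rho_0$ lie in $[0,\varepsilon]$. ∎

The reductions below evaluate $Y$ and its inverse to polynomially many digits. This takes polynomial time, since $2^{-n}e^{-\beta m}\le Z_1/Z_0\le 2^n$ keeps all exponents polynomially bounded.

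*Proof of Theorem 2.* (a) Take $\beta=2(n+3)$, so that $\varepsilon\le e^{-6}$. An answer $\tilde M$ for $I_B$ satisfies $Y(\tilde M)=e^uY(M^*_\eta)$ with $|u|\le\beta\delta_n=2^{-n-2}$. Using $|e^u-1|\le|u|e^{|u|}$ and $N\le2^n$, we get
$$|Y(\tilde M)-N|\le e^{|u|}\bigl(|u|N+\varepsilon\bigr)\le e^{1/8}\bigl(\tfrac14+e^{-6}\bigr)<\tfrac13 .$$
Evaluating $Y(\tilde M)$ within $1/10$ and rounding therefore gives $N$.

(b) Keep the same $\beta$. For an integer $0\le k<2^n$, compute a rational $t_k$ with $k+\frac14\le Y(t_k)\le k+\frac34$. By Lemma 4, $M^*_\eta\le t_k$ if and only if $N\le k$. Binary search over $k$ finds $N$.

(c) Let $\delta=3/8$ and take $\beta=8(n+3)$, so that $e^{2\beta\delta}\varepsilon=4^ne^{-\beta/4}\le e^{-6}$. An answer $\tilde M$ satisfies $M^*_\eta\le\tilde M+\delta\le M^*_\eta+2\delta$, so Lemma 4 gives
$$
\begin{aligned}
N=0\ &\Longrightarrow\ Y(\tilde M+\delta)\le e^{2\beta\delta}\varepsilon\le e^{-6},\\
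N\ge1\ &\Longrightarrow\ Y(\tilde M+\delta)\ge 1-\varepsilon\ge1-e^{-6}.
\end{aligned}
$$
Evaluating $Y(\tilde M+\delta)$ within $1/10$ thus decides whether an exact cover exists. Finally, for rational $s>0$, replacing $(Q,\beta)$ by $(sQ,\beta/s)$ multiplies $M^*_\eta$ by $s$, because the Gibbs distribution depends only on $\beta Q$ and $\beta M$. The error $3s/8$ is therefore NP-hard as well. ∎

We add three comments on the strength of the reduction.

(i) The instances are as restricted as those of Ref. [3]. They have one constraint, which fixes one bit, and $\beta$ is linear in $n$. For the two source problems, all entries of $Q$ lie in $\{-3,\dots,3\}$, except that the last diagonal entry is $m$. Setting that entry to zero only shifts $M^*_\eta$ by $m$.

(ii) Nothing is lost when errors are measured in units of the temperature. Part (a) tolerates $\beta\delta=2^{-n-2}$, twice the value in Ref. [3]. Part (c) tolerates $\beta\delta=3\beta/8$, and its proof works for every polynomially bounded integer $\beta\ge8(n+3)$.

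(iii) Part (a) uses a single oracle call, whereas the original reduction searches adaptively over $\eta$.

## Discussion

The two hardness statements are the same estimate read at two precisions. An additive error in $M^*_\eta$ is a multiplicative error in $Y(M^*_\eta)$. An exponentially small error preserves the count $N$, and a constant error preserves the distinction between $N=0$ and $N\ge1$.

For independent sets the latter distinction is trivial, since the empty set is always independent, so NP-hardness requires another Hamiltonian. For exact covers both questions are hard. In addition, the homogeneous system $B\mathbf x=\mathbf 0$ supplies a reference sector with a unique ground state, so no coupling has to be introduced and tuned for that purpose.

Ref. [3] complements the hardness theorem with an algorithm that bounds $M^*_\eta$ from above. For completeness, Appendix A gives a short form of its correctness proof.

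## References

[1] E. Alessandroni, S. Ramos-Calderer, I. Roth, E. Traversi, and L. Aolita, Alleviating the quantum Big-$M$ problem, arXiv:2307.10379.

[2] T. Kleinert, M. Labbé, F. Plein, and M. Schmidt, There's no free lunch: On the hardness of choosing a correct Big-M in bilevel optimization, Oper. Res. **68**, 1716 (2020).

[3] E. Alessandroni, S. Ramos-Calderer, M. Krispin, M. Kirsch, C. Münch, F. Schinkel, S. Walter, M. Kliesch, L. Aolita, and I. Roth, Scalable determination of penalization weights for constrained optimizations on approximate solvers, arXiv:2604.02416 (2026).

[4] A. Lucas, Ising formulations of many NP problems, Front. Phys. **2**, 5 (2014).

[5] G. F. Cooper, The computational complexity of probabilistic inference using Bayesian belief networks, Artif. Intell. **42**, 393 (1990).

[6] P. Dagum and M. Luby, Approximating probabilistic inference in Bayesian belief networks is NP-hard, Artif. Intell. **60**, 141 (1993).

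[7] R. M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations* (Plenum, 1972), pp. 85–103.

[8] M. R. Garey and D. S. Johnson, *Computers and Intractability* (Freeman, 1979), problem SP2.

[9] L. G. Valiant, The complexity of computing the permanent, Theor. Comput. Sci. **8**, 189 (1979).

## Appendix A: The guarantee for the Big-$M$ strategy

This appendix proves Theorem 3 of Ref. [3] and is not needed for Theorem 2. The bounds are those of Ref. [3]. We only merge its three estimates into one pointwise comparison.

The algorithm uses a lower bound $E_{\rm LB}$ on $E^{(o)}$ over all bit strings and a resolution $\Delta>0$. After subtracting $E_{\rm LB}$ from $E^{(o)}$ and $E_f$, we may assume $E^{(o)}\ge E_{\rm LB}=0$.

For $l\ge0$, bin $l$ consists of the $n_l$ feasible points with $l\Delta\le E^{(o)}<(l+1)\Delta$. Call it *low* if $(l+1)\Delta\le E_f$, and *high* otherwise. Let $n_{\rm pen}(v)$ count the points with $\|A\mathbf y-\mathbf b\|^2=v$. With exact counts, no statistical margins and no cut-off in $v$, the algorithm forms
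$$g(M)=\sum_{v\ge1}n_{\rm pen}(v)\,e^{-\beta Mv}+\sum_{l\text{ high}}n_l\,e^{-\beta l\Delta}-\frac{1-\eta}{\eta}\sum_{l\text{ low}}n_l\,e^{-\beta(l+1)\Delta}.$$
If $g$ has a root $M_0$, it returns $\max\{0,M_0\}$.

**Theorem 5.** *Any weight $M$ returned in this way gives an $\eta$-reformulation with energy threshold $E_f$.*

*Proof.* Since $g$ is nonincreasing, $g(M)\le0$. Let $L$ be the union of the low bins. Each point $\mathbf y\notin L$ contributes at least $e^{-\beta E(\mathbf y)}$ to $g(M)$, and each $\mathbf y\in L$ contributes at least $(1-1/\eta)\,e^{-\beta E(\mathbf y)}$. Summing and dividing by the partition function gives $0\ge1-p_{\beta,M}(L)/\eta$. Hence $p_{\beta,M}(L)\ge\eta$, and every point of $L$ is feasible with energy at most $E_f$. ∎
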